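# The Price of Stop-Gradient in Behavior Regularized Offline Reinforcement Learning: A Sharp Threshold for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a trust region, or any other change of update rule, can make behavior regularized offline reinforcement learning (RL) reach the optimal policy whenever the data determine it. We consider all algorithms that never differentiate through the bootstrapped target and evaluate each transition $o(d)$ times. The setting is an MDP with $d\to\infty$ Gaussian features, independent transitions from a uniform behavior policy, and a Bellman equation that holds exactly on every transition. For every convex behavior regularizer we give an explicit sample size below which all such algorithms fail. This threshold is attained for density-ratio constraints, for sufficiently strong KL penalties and, given a warm start, for every regularizer. For greedy backups and the hardest feature correlation it equals $d/(1-\gamma^2)$. In contrast, a log-ratio reward shaping that passes gradients through the next state needs only $Ad$ transitions asymptotically, for $A$ actions and any discount factor $\gamma$.

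## Introduction

Offline RL learns a policy from a fixed dataset. Most value-based methods regress a critic on a bootstrapped target and treat that target as a constant. This *stop-gradient* rule is shared by TD learning, Q-learning and the behavior regularized actor-critic (BRAC) framework (Wu, Tucker, and Nachum 2019).

Such methods are often unstable. Zhang and Tan (2024) point out that a BRAC policy can stay feasible without approaching the optimum. Their iTRPO algorithm adds a log-probability ratio to the reward, which acts as a trust region between successive policies. Target networks, ensembles and adaptive optimizers are other remedies that retain the stop-gradient rule. Analyses of individual algorithms cannot tell whether some untried remedy would work.

We answer this question for all of these remedies at once, in a Gaussian-feature MDP with a budget of $o(d)$ critic evaluations per transition. The model is Bellman complete, its data are stationary, and its feature covariance is the identity. Nevertheless, a transition is worth only a fraction of an equation to a stop-gradient algorithm. The fraction is the squared cosine of the angle between the semi-gradient and the full gradient of the TD error, and learning the optimal policy requires

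$$n\cdot\mathbb E[\cos^2]\ \ge\ d .$$

The fraction can be as small as $1-\gamma^2$. Behavior regularization raises it by a factor of at most $A$, and a trust region does not change it.

We show that the bound is attained in the cases listed in the abstract. We then move the log-ratio shaping term to the next state and let gradients pass through the behavior policy's average next value. In the same model, this removes the horizon from the sample size.

## Background

There are $A\ge2$ actions, the behavior policy $\pi_\beta$ is uniform, and $\gamma\in(0,1)$. We write $Z\sim N(0,I_A)$, and $o_P(1)$ for a term that vanishes in probability as $d\to\infty$.

### Behavior Regularization in Offline RL

A *behavior regularizer* is a convex, lower semicontinuous function $\Omega:\Delta_A\to[0,\infty]$ that vanishes at $\pi_\beta$ and is finite at some other point. The regularized return and backup are

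$$\eta(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big[r_t-\Omega(\pi(\cdot|s_t))\big],\qquad V(q)=\max_{p\in\Delta_A}\ \langle p,q\rangle-\Omega(p).$$

The function $V$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$, with $V(0)=0$ and $V(q+t\mathbf 1)=V(q)+t$. For almost every $q$ the maximizer is $\nabla V(q)$. The main examples are:

- the **KL penalty** $\Omega=\lambda D_{\rm KL}[\,\cdot\,\|\pi_\beta]$;
- the **ratio constraint** $\pi\le(A/j)\pi_\beta$ for an integer $1\le j<A$. Here $V$ averages the $j$ largest values, and $j=1$ is the greedy backup.

We measure a policy by its normalized improvement

$$\mathrm{score}(\pi)=\frac{\eta(\pi)-\eta(\pi_\beta)}{\eta(\pi^*)-\eta(\pi_\beta)}.$$

### A Gaussian-Feature MDP

A state is a list of features $\phi(s,a)\in\mathbb R^d$, one per action. Fix $\rho\in[0,1)$ and let $\sigma=\sqrt{1-\rho^2}$. Action $a$ leads to

$$\phi(s',b)=\rho\,\phi(s,a)+\sigma\xi_b,\qquad \xi_1,\dots,\xi_A\ \text{i.i.d. }N(0,I_d).$$

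The initial state is generated in the same way from a standard Gaussian vector. Its law is stationary under $\pi_\beta$.

Let $Q_w(s,a)=\langle w,\phi(s,a)\rangle$, and let $\pi_w(\cdot|s)$ be a maximizer in $V(Q_w(s,\cdot))$. The unknown parameter is $w^*\sim N(0,I_d/d)$, and

$$r(s,a,s')=Q_{w^*}(s,a)-\gamma V\big(Q_{w^*}(s',\cdot)\big).$$

Thus $\pi^*=\pi_{w^*}$ is optimal, and its TD error is zero on every transition, as it would be in a deterministic MDP. The Bellman operator maps affine functions of $\phi$ to affine functions of $\phi$.

The dataset consists of $n$ independent stationary transitions $(s_i,a_i,r_i,s_i')$ of $\pi_\beta$. We let $n/d\to\kappa\in(0,\infty)$ with all other parameters fixed. Write $x_i=\phi(s_i,a_i)$, let $X$ have rows $x_i$, and let $\Xi_i\in\mathbb R^{A\times d}$ contain the innovations $\xi_b$ of $s_i'$. With

$$c=1-\gamma\rho,\qquad \theta=\gamma^2\sigma^2/c^2,\qquad U(z)=V(\sigma z)/\sigma,$$

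the rewards satisfy

$$r_i/c=\langle x_i,w^*\rangle-\sqrt\theta\,U(\Xi_iw^*).\tag{1}$$

The parameter $\theta$ is largest at $\rho=\gamma$, where $1+\theta=1/(1-\gamma^2)$.

### Stop-Gradient Algorithms

**Definition 1.** *A stop-gradient algorithm with budget $K$ knows the model apart from $w^*$, and sees every $(s_i,a_i,r_i)$. It accesses next states only through queries $(i,u)$, which return $Q_u(s_i',\cdot)\in\mathbb R^A$. It makes at most $K$ queries for each $i$ and then outputs an arbitrary policy $\hat\pi$.*

Queries may be adaptive, randomized and different for different transitions. Memory and computation are unlimited. With linear critics and policies computed from linear scores, the definition covers BRAC, iTRPO and minibatch Q-learning, under any optimizer, target network or trust region. It excludes residual-gradient methods and LSTD, which use the next-state feature vectors themselves. Some budget is needed, since $d$ queries reveal those vectors.

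A *warm start of level $\nu>0$* is an extra observation $h\sim N(w^*,\nu^2I_d/d)$. The value $\nu=\infty$ means that there is none.

## Method

We first bound the performance of every stop-gradient algorithm. We then give one iteration that attains the bound and another that escapes it.

### Performance Limit of Stop-Gradient Learning

Let $\chi(z)=\|\nabla U(z)\|_2^2\in[1/A,1]$ and $\bar\chi=\mathbb E\chi(Z)$. Asymptotically, $\chi(Z)$ has the law of $\sum_a\pi^*(a|s)^2$. Define

$$\kappa_c=\left(\mathbb E\,\frac1{1+\theta\chi(Z)}\right)^{-1}\in\Big[1+\frac\theta A,\ 1+\theta\Big].\tag{2}$$

The quantity $1/(1+\theta\chi)$ is the limiting squared cosine between $\phi(s,a)$ and $\phi(s,a)-\gamma\sum_b\pi^*(b|s')\phi(s',b)$. For the ratio constraint, $\kappa_c=1+\theta/j$.

**Theorem 1.** *Fix a behavior regularizer, and consider any stop-gradient algorithm with budget $K=o(d)$.*

*(a) If $\kappa<\kappa_c$, then for every warm-start level $\nu\in(0,\infty]$ there is $\delta>0$, independent of the algorithm, such that $\mathbb P(\mathrm{score}(\hat\pi)\le1-\delta)\to1$.*

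*(b) Without a warm start, for every $\kappa$,*

$$\mathrm{score}(\hat\pi)\le\sqrt{\frac{\kappa A}{A+\theta}}+o_P(1).$$

The proof is in Appendix A.2. At $\rho=\gamma$, part (b) bounds the score by $\sqrt{\kappa A(1-\gamma^2)}$. Far below the threshold, no stop-gradient method improves appreciably on the behavior policy.

The obstruction is circular. A critic with squared error $y$ produces targets whose noise variance is proportional to $y$. Below $\kappa_c$, regression on those targets cannot have error below $y$. The main work is to show that other uses of the queries add negligible information.

### Reweighted Iteration

Noisier targets should receive less weight. Put

$$\mu_y(m)=\mathbb E\,U(m+\sqrt yZ),\qquad D_y(m)=\operatorname{Var}U(m+\sqrt yZ),\qquad M_y\sim N(0,(1-y)I_A).$$

The iteration maintains a number $y$ and a vector $u$ with $\|u\|^2=1-y$. It starts from $y=1$ and $u=0$. With a warm start, it starts from $y=\nu^2/(1+\nu^2)$ and $u$ in the direction of $h$.

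Each step queries $m_i=\Xi_iu$, sets $\omega_i=1/(\theta D_y(m_i))$, and solves

$$\hat w=\arg\min_w\ d\|w\|^2+\sum_i\omega_i\Big(\langle x_i,w\rangle-r_i/c-\sqrt\theta\,\mu_y(m_i)\Big)^2.\tag{3}$$

The new $y$ is the positive solution $t$ of

$$t+\kappa\,\mathbb E\frac{t}{t+\theta D_y(M_y)}=1,\tag{4}$$

and the new $u$ is $\hat w$ rescaled to norm $\sqrt{1-t}$.

We say that an iteration *succeeds* if, for every $\epsilon>0$, some number of steps independent of $d$ brings it within $\epsilon$ of $w^*$ with probability tending to one. Its policy then has score $1-O(\epsilon)$ by Lemma 2.

**Theorem 2.** *The reweighted iteration is a stop-gradient algorithm, and it succeeds in each of the following cases.*

*(a) $\kappa>\kappa_c$, and there is a warm start of a sufficiently small constant level.*

*(b) $\kappa>\kappa_c$, and $\Omega$ is a ratio constraint or a KL penalty with $\lambda\ge2\sigma$.*

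*(c) $\kappa>1+\theta\bar\chi$.*

*Cases (a) and (c) allow every behavior regularizer. Cases (b) and (c) need no warm start.*

The proof is in Appendix A.3. Together with Theorem 1, it shows that $\kappa_c$ is the exact threshold in cases (a) and (b).

### Reward Shaping Beyond the Threshold

Split the next value into its average under $\pi_\beta$ and a remainder. Move the average into the regressor and the remainder into the reward:

$$g_i=x_i-\frac\gamma A\sum_b\phi(s_i',b),\qquad \tilde r_i(w)=r_i+\gamma\Big[V(Q_w(s_i',\cdot))-\frac1A\sum_bQ_w(s_i',b)\Big].\tag{5}$$

For the KL penalty this is a log-ratio shaping at the next state:

$$\tilde r_i(w)=r_i-\gamma\lambda\,\mathbb E_{b\sim\pi_\beta}\log\frac{\pi_w(b|s_i')}{\pi_\beta(b|s_i')}.$$

The *shaped iteration* starts from a fixed unit vector. It regresses $\tilde r_i(w_k)$ on $g_i$ with an intercept, and takes $w_{k+1}$ to be the slope rescaled to unit norm. Since $g_i$ contains next-state features, it falls outside Definition 1.

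**Theorem 3.** *For every behavior regularizer, the shaped iteration succeeds if*

$$\kappa>\frac{1+\theta\bar\chi}{1+\theta/A}.$$

*In particular, $\kappa>A\bar\chi$ suffices, and hence so does $\kappa>A$, for all $\gamma$ and $\rho$.*

The proof is in Appendix A.4. For two actions, greedy backups and $\rho=\gamma=0.99$, the stop-gradient threshold exceeds $50d$ transitions, while the shaped iteration succeeds with $2d$.

## Theoretical Analysis

We now place BRAC and iTRPO relative to the threshold. For $\kappa>1$, let $B$ map a vector of targets to its least-squares slope on $X$, fitted with an intercept. The intercept affects neither policies nor later slopes. Fitted BRAC is

$$w_{k+1}=F(w_k),\qquad F(w)=B\big(r_i+\gamma V(Q_w(s_i',\cdot))\big)_{i\le n},\qquad w_0=0.$$

The iTRPO scheme has parameters $\alpha>0$ and $\tau\in[0,1)$, and targets the KL penalty with $\lambda=\alpha(1-\tau)$. Its critic is $Q_k=Q_k'+\tau\alpha\log(\pi_k/\pi_\beta)$, and $\pi_{k+1}\propto\pi_\beta e^{Q_k/\alpha}$. In *fitted iTRPO*, the shaping term is kept exact, and $Q'_{k+1}$ is the affine least-squares fit of $r+\gamma\alpha\log\langle\pi_\beta,e^{Q_k(s',\cdot)/\alpha}\rangle$. It starts from $Q'_0=0$ and $\pi_0=\pi_\beta$.

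The next lemma is a fixed-data counterpart of Lemma 1 of Zhang and Tan (2024).

**Lemma 1.** *Fitted iTRPO has policies $\pi_{k+1}=\pi_{w_k}$, where $w_0=0$ and $w_{k+1}=F(w_k)-\tau^{k+1}Br$.*

When the same data and the same linear regression are reused, the trust region therefore contributes only a decaying transient.

**Theorem 4.** *(a) Under a ratio constraint, fitted BRAC succeeds whenever $\kappa>\kappa_c$.*

*(b) Under a ratio constraint, the interval $1+\theta\operatorname{Var}U(Z)<\kappa<\kappa_c$ is nonempty. For $\kappa$ in it there are $C,\delta>0$ such that, for every fixed $k$, with probability tending to one, $\|w_k\|\le C$ and $\mathrm{score}(\pi_{w_k})\le1-\delta$.*

*(c) Fitted iTRPO succeeds for all $\alpha>0$ and $\tau\in[0,1)$ whenever $\kappa>1+\theta\,\mathbb E\|Z\|_\infty^2$.*

Both results are proved in Appendix A.4. By part (a), plain BRAC already has the best possible threshold under ratio constraints. Part (b) exhibits the failure that motivated iTRPO: the critic stays bounded and the policy stays feasible, yet the optimum is not approached. By Theorem 1, no stop-gradient modification with budget $o(d)$ repairs it.

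## Related Work

The implicit trust region comes from Munchausen value iteration (Vieillard, Pietquin, and Geist 2020). Its analyses bound performance by averages of regression errors (Vieillard et al. 2020; Zhang and Tan 2024). Here those errors are generated by the algorithm itself on a fixed dataset. Table 1 compares the two uses of reward shaping.

| | Fitted iTRPO | Shaped iteration |
|---|---|---|
| Log-ratio evaluated at | current action | next state, averaged under $\pi_\beta$ |
| Gradient through next state | no | yes |
| Transitions | $\Theta(d/(1-\gamma))$ | $O(d)$ |

Table 1: Comparison in the Gaussian-feature MDP with $\rho=\gamma$, fixed $A$ and $o(d)$ iterations.

The comparison of semi-gradient and residual-gradient learning goes back to Baird (1995), and Scherrer (2010) compares their solutions. Perdomo et al. (2023) characterize when fitted Q-iteration and LSTD succeed at linear policy evaluation. Brellmann et al. (2024) study LSTD with random features in the proportional limit. A recent preprint (arXiv:2612.22753) proves a horizon lower bound for the last iterate of fitted Q-iteration. These results concern particular algorithms or linear estimators. To our knowledge, Theorems 1 and 2 give the first sharp sample threshold for the whole stop-gradient class.

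The closest lower bounds come from outside RL. Dereziński, Epperly, and Meyer (2026) show that solving a $d\times d$ linear system without transposed products can take $\Omega(d)$ matrix-vector products. Celentano, Montanari, and Wu (2020) give sharp estimation limits for first-order methods that use both kinds of product for a fixed number of iterations. Our problem is nonlinear and one-sided, and each transition may receive its own $o(d)$ adaptive queries.

Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit 1995). Bounding the trace of a transcript's Fisher information follows Barnes, Han, and Özgür (2020). The upper bounds use Gaussian conditioning as in Bolthausen (2014). For the KL penalty, the identity behind (5) is a form of path consistency (Nachum et al. 2017).

## Conclusion

In a Gaussian-feature MDP, stopping the gradient at the target can multiply the required sample size by a factor of the order of the horizon. No algorithm that evaluates each transition $o(d)$ times avoids this cost.

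For KL penalties with $\lambda<2\sigma$ and no warm start, we only locate the threshold in $[\kappa_c,1+\theta\bar\chi]$. The lower bound assumes independent transitions, because in trajectory data a next state is also visible as a current state. The shaped iteration relies on the noiseless Bellman equation, without which residual methods are generally biased. We report no experiments and make no claim about neural critics.

## Appendix A: Proofs

### A.1 Preliminaries

Constants $C$ do not depend on $d$. We use four standard facts.

**(F1)** (Marchenko and Pastur 1967; Silverstein and Bai 1995.) Let $\omega_i\in[0,C]$ be independent of $X$, with empirical law converging in probability to the law of $\omega$. For $\zeta>0$, the trace of $(\zeta dI+\sum_i\omega_ix_ix_i^\top)^{-1}$ converges in probability to the positive solution $t$ of
$$\zeta t+\kappa\,\mathbb E[\omega t/(1+\omega t)]=1.$$

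**(F2)** Given the products of a standard Gaussian matrix with adaptively chosen vectors, its restriction to their orthogonal complement is still standard Gaussian.

**(F3)** For $L$-Lipschitz $f$, we have $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$, strictly unless $f$ is affine. Also $\mathbb Ee^{f(Z)-\mathbb Ef(Z)}\le e^{L^2/2}$.

**(F4)** (Hanson–Wright; Rudelson and Vershynin 2013.) Let $v$ have $O(d)$ independent, centered, uniformly subgaussian entries, and let $\|H\|_{\rm op}=O(1/d)$. Then $v^\top Hv$ is within any fixed $\epsilon$ of its mean, except with probability exponentially small in $d$.

**Lemma 2.** *Every policy $\pi$ determines a unit vector $e_\pi$, without reference to $w^*$, such that $\mathrm{score}(\pi)\le|\langle e_\pi,w^*\rangle|/\|w^*\|$. Moreover, $\mathrm{score}(\pi_w)\ge1-C\|w-w^*\|$ when $\|w^*\|\ge1/2$.*

*Proof.* Along a trajectory, let $p_t=\pi(\cdot|s_t)$ and $q_t=Q_{w^*}(s_t,\cdot)$, and let $\Xi^{(t)}$ be the innovation of $s_t$. The features are bounded in $L^1$, so telescoping gives

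$$\eta(\pi)=\mathbb EV(q_0)+\sum_t\gamma^t\,\mathbb E\big[\langle p_t,q_t\rangle-\Omega(p_t)-V(q_t)\big].$$

Inside the bracket we may replace $q_t$ by $\sigma\Xi^{(t)}w^*$, since they differ by a multiple of $\mathbf 1$. Hence

$$\eta(\pi)-\eta(\pi_\beta)=\sum_t\gamma^t\,\mathbb E\big[\sigma\langle p_t,\Xi^{(t)}w^*\rangle-\Omega(p_t)\big].\tag{6}$$

Let $e_\pi$ be the direction of $\sum_t\gamma^t\,\mathbb E[\Xi^{(t)\top}p_t]$, chosen arbitrarily if this vector is zero. Put $b=\langle e_\pi,w^*\rangle$ and $v(t)=\mathbb EV(\sigma tZ)$.

Replacing $w^*$ by $be_\pi$ does not change (6), so (6) is at most $v(|b|)/(1-\gamma)$. For $\pi^*$ it equals $v(\|w^*\|)/(1-\gamma)$. The function $v$ is convex and $v(0)=0$. It is positive for $t>0$, because $V(q)\ge\langle\pi_\beta,q\rangle$ with strict inequality somewhere. Thus $v(|b|)/v(\|w^*\|)\le|b|/\|w^*\|$.

For $\pi_w$, each bracket in (6) is within $2\sigma\|\Xi^{(t)}(w-w^*)\|_\infty$ of its maximum. This gives the second claim. ∎

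Let $p_{m,y}$ be the density of $U(m+\sqrt yZ)$, and let $I_y(m)=\int(p_{m,y}')^2/p_{m,y}$ be its Fisher information.

**Lemma 3.** *For fixed $y>0$, the density $p_{m,y}$ is smooth. The density, its derivative, and the fourth moment of its score $p'_{m,y}/p_{m,y}$ are bounded uniformly in $m$. Moreover, $yI_y(m)\le A$, and $yI_y(m)\to1/\chi(m)$ as $y\to0$ for almost every $m$.*

*Proof.* Write $Z=\bar Z\mathbf 1+Z^\circ$, where the coordinate mean $\bar Z\sim N(0,1/A)$ is independent of $Z^\circ$. Then

$$U(m+\sqrt yZ)=U(m)+\sqrt y\,(\bar Z+W_y),\qquad W_y=\frac{U(m+\sqrt yZ^\circ)-U(m)}{\sqrt y}.$$

The density is thus a Gaussian convolution, and its score is a conditional expectation of the score of $\sqrt y\bar Z$. Jensen's inequality gives the moment bounds.

If $U$ is differentiable at $m$, then $\bar Z+W_y\to\langle\nabla U(m),Z\rangle\sim N(0,\chi(m))$. Let $\varphi$ be the density of $\bar Z$, and put $q_y(u)=\mathbb E\varphi(u-W_y)$. Both $q_y$ and $q_y'$ converge pointwise. By Cauchy–Schwarz,

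$$q_y'(u)^2/q_y(u)\le\mathbb E\big[(\varphi'^2/\varphi)(u-W_y)\big].$$

The right side converges pointwise, and it and its limit have integral $A$. Generalized dominated convergence gives $yI_y(m)\to1/\chi(m)$. ∎

### A.2 Proof of Theorem 1

Put $\zeta=1+\nu^{-2}$. We prove the following statement.

**Proposition 1.** *Suppose $y\in(0,1)$ satisfies*

$$\zeta y+\kappa\,\mathbb E\frac{yI_y(M_y)}{\theta+yI_y(M_y)}<1.\tag{7}$$

*If a stop-gradient algorithm with budget $K=o(d)$ outputs a unit vector $\hat e$, then $\mathbb P\big(\|w^*\|^2-\langle\hat e,w^*\rangle^2\le y\big)\to0$.*

By Lemma 2, condition (7) then implies $\mathrm{score}(\hat\pi)\le\sqrt{1-y}+o_P(1)$. As $y\to0$, the law of $M_y$ tends to that of $Z$ in total variation. Lemma 3 shows that the left side of (7) tends to $\kappa/\kappa_c$, which proves (a). When $\zeta=1$, the bound $yI_y\le A$ gives (7) for all positive $y<1-\kappa A/(A+\theta)$, which proves (b).

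*Proof of Proposition 1.* Write $w=w^*$. Let $t_*$ solve the equation in (F1) with $\omega=I_y(M_y)/\theta$. By (7) we can choose

$$y<y_1<y_2<t_*<1.$$

A query $(i,u)$ is equivalent to observing $\Xi_iu$. By orthogonalizing and padding, assume that every transition receives exactly $K\ge1$ orthonormal queries. Let query $t$ be $(i_t,e_t)$, with answer $o_t$, for $1\le t\le N=nK$.

At any time, let $P_i$ project onto the directions already answered for transition $i$. Let $Y_i=\sum o_te_t^\top$, summed over those queries.

Let $\Pi_t$ project onto the directions submitted to transition $i_t$, up to and including $e_t$. Put $\Pi_0=0$ and $\Pi_{N+1}=\hat e\hat e^\top$. Define $f_t(w)=\|\Pi_t^\perp w\|^2$.

**Step 1: halting the algorithm.** Choose a smooth $\psi:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,y_1]$ and $0$ on $[y_2,\infty)$. Step $0$ reveals the rewards, step $t\in[1,N]$ answers query $t$, and step $N+1$ releases $\hat e$. Just before step $t$, halt the run with probability $\sin^2\psi(f_t(w))$.

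Halting at step $0$ has probability $o(1)$, since $\|w\|\to1$. Let $E$ be the event of halting at a later step. A run with $f_{N+1}\le y$ is certainly halted, so it suffices to prove $\mathbb P(E)\to0$.

**Step 2: an equivalent experiment.** Condition on $w$, $h$, the pairs $(s_i,a_i)$ and the algorithm's random seed. Let $\mathcal N_v$ be the density of $N(0,vI_A)$, and put $z_i=\Xi_iw$.

Consider a query $(i,e)$, with $b=\langle e,w\rangle$. By (F2), given all the $z_i$ and the earlier answers, its answer has law

$$N\Big(\frac{bR}T,\ \Big(1-\frac{b^2}T\Big)I_A\Big),\quad\text{with density}\quad\mathcal N_1(o)\,\frac{\mathcal N_{T-b^2}(R-bo)}{\mathcal N_T(R)},\tag{8}$$

where $T=\|P_i^\perp w\|^2$ and $R=z_i-Y_iw$. These densities telescope. Apart from the halting factors, the joint density of $z$ and the answers is

$$\prod_t\mathcal N_1(o_t)\prod_i\mathcal N_{\|P_i^\perp w\|^2}(z_i-Y_iw).\tag{9}$$

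Now define a second experiment with the same halting rule. At step $0$, draw independent $m_i\sim N(0,(\|w\|^2-y)I_A)$ and then $z_i\sim N(m_i,yI_A)$. Compute the rewards from (1), with $z_i$ in place of $\Xi_iw$. Answer queries according to (8), but with

$$T=\|P_i^\perp w\|^2-y,\qquad R=m_i-Y_iw.$$

The halting rule guarantees $T-b^2\ge y_1-y$ for every answered query. The algorithm is not shown $m$.

Apart from the same halting factors, the joint density is now

$$\prod_t\mathcal N_1(o_t)\prod_i\mathcal N_{\|P_i^\perp w\|^2-y}(m_i-Y_iw)\,\mathcal N_y(z_i-m_i).$$

Given the rewards and answers, the queries do not depend on $m$. Integrating out $m$ therefore recovers (9). Hence $E$ has the same probability in both experiments, and we work in the second.

Let the *record* consist of everything the algorithm saw, together with $m$ and the halting time. For a run that passes step $0$, the gradient in $w$ of the log joint density of $w$ and the record is $S_0+S_1$. The prior, warm start and rewards contribute

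$$S_0=v+\theta^{-1/2}\sum_i\ell_ix_i,\qquad v=-dw+d\nu^{-2}(h-w),\qquad\ell_i=\frac{p'_{m_i,y}}{p_{m_i,y}}\big(U(z_i)\big).$$

The second term of $v$ is absent when $\nu=\infty$. The vector $S_1$ is the sum of the conditional scores of the $m_i$, the answers and the halting decisions. Set $S_0=S_1=0$ for runs halted at step $0$.

**Step 3: the queries carry little information.** We show that

$$\mathbb E\|S_1\|^2\le CnK.\tag{10}$$

Given $w$, the conditional scores are martingale differences, so their second moments add. Let $C_w$ denote a bound polynomial in $\|w\|$.

Each $m_i$ contributes at most $C_w$. Each halting decision contributes $4\psi'(f_t)^2\|\nabla f_t\|^2\le C_w$.

An answer with law $N(\mu,sI_A)$ contributes $\|\nabla\mu\|_F^2/s+A\|\nabla s\|^2/(2s^2)$. In (8) we have

$$\nabla b=e,\qquad\nabla R=-Y_i,\qquad\nabla T=2P_i^\perp w,\qquad y_1-y\le T-b^2\le T\le\|w\|^2.$$

The contribution of an answer is therefore at most

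$$C_w\big(1+\|R\|^2+b^2\|Y_i\|_F^2\big).\tag{11}$$

An answer changes $(R,T)$ to $(R-bo,\,T-b^2)$. By (8), the conditional mean of $\|R-bo\|^2$ is at most $\|R\|^2+Ab^2$. Thus $\|R\|^2+AT$ is a nonnegative supermartingale for each transition. Optional stopping gives $\mathbb E[\|R\|^2\mid w]\le2A\|w\|^2$ at each of that transition's $K$ queries, counting zero if the run has already halted.

Equation (8) also bounds the conditional mean of $\|o\|^2$ by $A+\|R\|^2/(y_1-y)$. So the final, and largest, value of $\|Y_i\|_F^2$ has mean at most $C_wK$. Moreover, $\sum b^2\le\|w\|^2$ over the queries to one transition.

Summing (11) gives at most $C_wK$ per transition. Averaging over $w$ proves (10).

**Step 4: the regression score.** For a run that passes step $0$, define

$$\Gamma=\Big(\zeta dI+\theta^{-1}\sum_iI_y(m_i)x_ix_i^\top\Big)^{-1}.$$

This is a function of the record, and $\|\Gamma\|_{\rm op}\le1/d$. By (F1), $\operatorname{tr}\Gamma\to t_*$ in probability.

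Given $(w,h,X,m)$, the $\ell_i$ are independent and centered, with variances $I_y(m_i)$ and bounded fourth moments. The conditional variance of $\|\Gamma S_0\|^2$ is at most

$$C\big(\|X\Gamma^2X^\top\|_F^2+\|X\Gamma^2v\|^2\big)=O_P(1/d).$$

Given $(\|w\|,X,m)$, the vector $v$ is rotation invariant, and $\|v\|^2/d^2\to\zeta$. Consequently

$$\|\Gamma S_0\|^2=\zeta d\operatorname{tr}\Gamma^2+\theta^{-1}\sum_iI_y(m_i)\|\Gamma x_i\|^2+o_P(1)=\operatorname{tr}\Gamma+o_P(1).$$

The conditional mean of $\|\Gamma S_0\|^2$ is at most $\|v\|^2/d^2+1$, so $\|\Gamma S_0\|$ is uniformly integrable. Hence

$$\mathbb E\big[\mathbf 1_E\|\Gamma S_0\|\big]=\sqrt{t_*}\,\mathbb P(E)+o(1).\tag{12}$$

**Step 5: integration by parts.** Fix a record in $E$, and let $\Pi$ be $\Pi_t$ at the halting time.

The joint density $p(w)$ is continuously differentiable on all of $\mathbb R^d$. Indeed, its Gaussian factors are smooth where all earlier $f_t$ exceed $y$, and its halting factors vanish where any of them is at most $y_1$. Because of the prior, both $p$ and $\nabla p$ have Gaussian decay.

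It follows that $\int\operatorname{div}\big(p(w)\,\Gamma\Pi^\perp w\big)\,dw=0$. Integrating over the records in $E$ gives

$$\mathbb E\big[\mathbf 1_E\operatorname{tr}(\Gamma\Pi^\perp)\big]=-\mathbb E\big[\mathbf 1_E\langle\Pi^\perp w,\ \Gamma(S_0+S_1)\rangle\big].$$

On $E$ we have $\|\Pi^\perp w\|^2\le y_2$ and $\operatorname{tr}(\Gamma\Pi^\perp)\ge\operatorname{tr}\Gamma-K/d$. By (10) and (12),

$$t_*\,\mathbb P(E)\le\sqrt{y_2t_*}\;\mathbb P(E)+\frac Kd+\frac{\sqrt{CnK}}d+o(1).$$

Since $y_2<t_*$, $n=O(d)$ and $K=o(d)$, we conclude that $\mathbb P(E)\to0$. ∎

### A.3 Proof of Theorem 2

**Removing adaptivity.** Suppose an iteration queries a fixed number of vectors $u_1,\dots,u_k$, each on all transitions. Orthonormalize $w^*,u_1,\dots,u_k$ in this order, adding a new direction whenever a vector is dependent. Call the result $e_0,\dots,e_k$.

By (F2), the matrices $G_i=\Xi_i[e_0,\dots,e_k]$ are i.i.d. standard Gaussian and independent of $(X,w^*,h)$. For a vector $u$ in the span, $\Xi_iu=G_i\tilde u$, where $\tilde u\in\mathbb R^{k+1}$ is its coordinate vector. It therefore suffices to prove limits uniformly over deterministic coordinates in a compact set.

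**One step.** Assume $\|u\|^2=1-y$ and $\langle u,w^*\rangle\to1-y$ in probability, as holds initially. We show that (3) reproduces these properties with $y$ replaced by the solution $t$ of (4).

The weights are bounded, because $y/A\le D_y\le y$ by the decomposition in Lemma 3 and (F3). By (1),

$$\hat w-w^*=\Gamma\Big(-dw^*+\sum_i\omega_i\varepsilon_ix_i\Big),$$

where

$$\Gamma=\Big(dI+\sum_i\omega_ix_ix_i^\top\Big)^{-1},\qquad\varepsilon_i=\sqrt\theta\,\big(\mu_y(m_i)-U(\Xi_iw^*)\big).$$

The coordinates of $w^*$ are within $o_P(1)$ of a vector $\tilde z$ such that $(\tilde u,\tilde z)$ lies in

$$\mathcal C=\big\{\|\tilde u\|^2=\langle\tilde u,\tilde z\rangle=1-y,\ \|\tilde z\|=1\big\}.$$

Replacing $\Xi_iw^*$ by $G_i\tilde z$ changes $\varepsilon$ by $o_P(\sqrt n)$ in norm, and hence changes $\hat w$ by $o_P(1)$.

Fix a point of $\mathcal C$. Given $(X,m)$, the entries of $\sqrt d\,w^*$ and the variables $\sqrt{\omega_i}\,\varepsilon_i$ are independent, centered and subgaussian, with unit variance. The vector $\hat w-w^*$ is a linear function of them with covariance $\Gamma$.

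By (F4), $\|\hat w-w^*\|^2$ concentrates at $\operatorname{tr}\Gamma$, and $\langle w^*,\hat w-w^*\rangle$ concentrates at $-\operatorname{tr}\Gamma$. Changing one transition changes $\operatorname{tr}\Gamma$ by at most $1/d$. The bounded-differences inequality and (F1) show that $\operatorname{tr}\Gamma$ concentrates at $t$.

All these failure probabilities are exponentially small, and the law is the same at every point of $\mathcal C$. Since $\mu_y$ and $D_y$ are Lipschitz, with high probability $\hat w$ has a Lipschitz constant on $\mathcal C$ that is polynomial in $n$. A union bound over a net of polynomial size makes the limits uniform. Thus $\|\hat w\|^2$ and $\langle\hat w,w^*\rangle$ both tend to $1-t$.

**Convergence.** The limiting squared error is $y$. The map $y\mapsto t$ is continuous on $(0,1]$, so it suffices that $t<y$ for all $y$ up to the initial value.

Let $\chi_y(m)=\mathbb E\chi(m+\sqrt yZ)$. By (F3), $D_y\le y\chi_y$. The left side of (4) increases in $t$, so $t<y$ whenever

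$$y+\kappa\,\mathbb E\frac1{1+\theta\chi_y(M_y)}>1.\tag{13}$$

*(a)* The gradient of a convex function is continuous on the set where it exists. Hence the expectation in (13) tends to $1/\kappa_c$ as $y\to0$, and (13) holds for all small $y$.

*(b)* For a ratio constraint, $\chi$ is constant almost everywhere. For the KL penalty, put $p=\nabla U(z)$ and $q_b=p_b^2/\|p\|^2$. Then $\nabla\log\chi=(2\sigma/\lambda)(q-p)$. Since $\langle q,p\rangle\ge\|p\|^2$, we have $\|q-p\|\le\|q\|\le1$.

In both cases $\log(1+\theta\chi)$ has a 1-Lipschitz version. Applying (F3) to it and to its negative gives

$$\big(1+\theta\chi_y(m)\big)\ \mathbb E\frac1{1+\theta\chi(m+\sqrt yZ)}\le e^y.$$

The left side of (13) is therefore at least $y+(\kappa/\kappa_c)e^{-y}>1$.

*(c)* By Jensen's inequality, the expectation in (13) is at least $1/(1+\theta\bar\chi)$. ∎

### A.4 Proofs of Theorem 3, Lemma 1 and Theorem 4

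We need two estimates.

First, let $\kappa>1$ and let $f$ be Lipschitz. Let $u$ be one of finitely many vectors queried on all transitions, with $\|u\|=O_P(1)$. Put $\Delta=(f(\Xi_iu)-f(\Xi_iw^*))_{i\le n}$. Then

$$\|B\Delta\|^2=\frac{\operatorname{Var}\big(f(\Xi u)-f(\Xi w^*)\big)}{\kappa-1}+o_P(1),\qquad\langle w^*,B\Delta\rangle=o_P(1),\tag{14}$$

where the variance is over a fresh Gaussian matrix $\Xi$.

To see this, take deterministic coordinates as in A.3, so that $\Delta$ is independent of $(X,w^*)$. The law of $B$ is invariant under rotations of $\mathbb R^d$ and under rotations of $\mathbb R^n$ that fix $\mathbf 1$. Also $B\mathbf 1=0$, and $BB^\top$ is inverse Wishart with $n-1$ degrees of freedom. Hence $\|B\|_{\rm op}^2=O_P(1/n)$ and $\|B\|_F^2\to1/(\kappa-1)$. Concentration on the sphere and the law of large numbers give (14). Both sides are locally Lipschitz in the coordinates with constant $O_P(1)$, so a finite net gives uniformity.

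Second, for unit vectors $e,e'$ and numbers $a,b\ge0$,

$$\operatorname{Var}\big(af(\Xi e)-bf(\Xi e')\big)\le\|ae-be'\|^2\ \mathbb E\|\nabla f(Z)\|^2.\tag{15}$$

Indeed, let $f_l$ be the Hermite components of $f$ and put $s=\langle e,e'\rangle$. The left side equals $\sum_{l\ge1}\|f_l\|^2\big((a-b)^2+2ab(1-s^l)\big)$. Now use $1-s^l\le l(1-s)$ and $\sum_l l\|f_l\|^2=\mathbb E\|\nabla f\|^2$.

*Proof of Theorem 3.* Let $U^\circ(z)=U(z)-\frac1A\sum_bz_b$, so that $\|\nabla U^\circ\|^2=\chi-1/A$. By (5),

$$\tilde r_i(w)=\langle g_i,w^*\rangle+\gamma\sigma\big(U^\circ(\Xi_iw)-U^\circ(\Xi_iw^*)\big).$$

We have $g_i\sim N(0,c^2(1+\theta/A)I_d)$, and $g_i$ depends on $\Xi_i$ only through its mean row. The terms $U^\circ(\Xi_iw)$ do not depend on that row. Replacing it by an independent copy in these terms lets us apply (14) to the rescaled regressors $g_i$.

By (14) and (15), the fitted slope is $w^*+v_k$, where $\langle v_k,w^*\rangle=o_P(1)$ and

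$$\|v_k\|^2\le\frac{\theta(\bar\chi-1/A)}{(1+\theta/A)(\kappa-1)}\,\|w_k-w^*\|^2+o_P(1).$$

The slope thus has norm at least $1-o_P(1)$. Up to $o_P(1)$, normalizing it is projection onto the unit ball, which does not increase the distance to $w^*$. The hypothesis on $\kappa$ says exactly that the displayed factor is below one. ∎

*Proof of Lemma 1.* Let $v_k$ be the slope of $Q_k'$. Set $w_{-1}=0$ and $w_k=\tau w_{k-1}+(1-\tau)v_k$, and write $V_k(s)=V(Q_{w_k}(s,\cdot))$.

If $\pi_k=\pi_{w_{k-1}}$, then $\lambda\log(\pi_k/\pi_\beta)=Q_{w_{k-1}}-V_{k-1}$. Up to an additive constant, this gives

$$Q_k=\frac{Q_{w_k}-\tau V_{k-1}}{1-\tau}.$$

Hence $\pi_{k+1}=\pi_{w_k}$, and the next-state value is $(V_k-\tau V_{k-1})/(1-\tau)$. By linearity of $B$,

$$w_{k+1}-F(w_k)=\tau\big(w_k-F(w_{k-1})\big).$$

Finally, $w_0-F(w_{-1})=-Br$. ∎

*Proof of Theorem 4.* Equation (1) gives

$$F(w)-w^*=(1-c)(w-w^*)+c\sqrt\theta\,B\big(U(\Xi_iw)-U(\Xi_iw^*)\big)_{i\le n}.\tag{16}$$

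Suppose that $\operatorname{Var}(U(\Xi w)-U(\Xi w^*))\le L\|w-w^*\|^2$ for all $w$. Then (14) yields

$$\|F(w_k)-w^*\|\le\Big(1-c+c\sqrt{\theta L/(\kappa-1)}\Big)\|w_k-w^*\|+o_P(1).$$

This is a contraction when $\kappa>1+\theta L$.

Under a ratio constraint, $U$ is positively homogeneous, so (15) allows $L=1/j$. This proves (a).

For any regularizer, the Lipschitz property of $U$ allows $L=\mathbb E\|Z\|_\infty^2$. By (1) and (14) with $u=0$, the norm $\|Br\|$ is at most a constant with probability tending to one. Lemma 1 now gives (c).

For (b), the function $U$ is not affine, so (F3) gives $\operatorname{Var}U(Z)<1/j$, and the interval is nonempty. By homogeneity, the standard deviation of $U(\Xi w)-U(\Xi w^*)$ is at most $\sqrt{\operatorname{Var}U(Z)}\,(\|w\|+\|w^*\|)$. Put $q=\sqrt{\theta\operatorname{Var}U(Z)/(\kappa-1)}<1$. Then (14) and (16) give

$$\|w_{k+1}-w^*\|\le(1-c+cq)\|w_k-w^*\|+2cq+o_P(1).$$

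This bounds the iterates by a constant independent of $k$. The bound on the score is Theorem 1(a). ∎

## References

Baird, L. 1995. Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Barnes, L. P.; Han, Y.; and Özgür, A. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21.

Bolthausen, E. 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325.

Brellmann, D.; Berthier, E.; Filliat, D.; and Frehse, G. 2024. On double descent in reinforcement learning with LSTD and random features. *ICLR*.

Celentano, M.; Montanari, A.; and Wu, Y. 2020. The estimation error of general first order methods. *COLT*.

*Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation.* 2026. arXiv:2612.22753.

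Dereziński, M.; Epperly, E. N.; and Meyer, R. A. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Marchenko, V. A.; and Pastur, L. A. 1967. Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, 72.

Nachum, O.; Norouzi, M.; Xu, K.; and Schuurmans, D. 2017. Bridging the gap between value and policy based reinforcement learning. *NeurIPS*.

Perdomo, J. C.; Krishnamurthy, A.; Bartlett, P.; and Kakade, S. 2023. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 24.

Rudelson, M.; and Vershynin, R. 2013. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18.

Scherrer, B. 2010. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*.

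Silverstein, J. W.; and Bai, Z. D. 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54.

Vieillard, N.; Kozuno, T.; Scherrer, B.; Pietquin, O.; Munos, R.; and Geist, M. 2020. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.

Vieillard, N.; Pietquin, O.; and Geist, M. 2020. Munchausen reinforcement learning. *NeurIPS*.

Wu, Y.; Tucker, G.; and Nachum, O. 2019. Behavior regularized offline reinforcement learning. arXiv:1911.11361.

Zhang, Z.; and Tan, X. 2024. An implicit trust region approach to behavior regularized offline reinforcement learning. *AAAI*.
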